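\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defin}[thm]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\St}{\mathcal{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Hus}{\mathcal{H}}
\numberwithin{equation}{section}

\begin{document}

\title{The Helstrom bound beyond quadratic loss\\ for finite dimensional quantum systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a quantum H\'ajek--Le Cam theorem for losses which need not be quadratic. Consider $n$ copies of a finite dimensional state from a regular model, allow all collective measurements, and let $Z$ be the centred Gaussian vector whose covariance is the inverse Helstrom information. For D-invariant models, which include the completely unknown state of any given rank, the local asymptotic minimax risk lies between $\E\ell(Z)$ and $\E\ell(\sqrt2Z)$ for every bowl-shaped loss $\ell$. Both constants are optimal. Without D-invariance the lower bound can fail, but for even convex losses it holds with $Z/25$ in place of $Z$, whatever the dimension and the number of parameters.

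For an unknown state of rank at most $r$ in dimension $d$ we obtain finite sample bounds with the constants $1$ and $\sqrt2$, uniformly over all seminorms, with remainders which vanish when $n\gg rd$. They determine within a factor $2+o(1)$ the number of copies needed to estimate any given family of observables at high precision and fixed confidence. The main ingredient is a new inequality: no Husimi function gives more mass to a symmetric convex set than the Wigner function of the vacuum does.
\end{abstract}

\tableofcontents

\section{Introduction}

Local asymptotic normality was brought into quantum statistics in order to find the best way of estimating a state from $n$ copies. Extending the qubit result \cite{GK}, Kahn and Gu\c{t}\u{a} \cite{KG} proved that near a faithful state with simple spectrum the $n$-copy model approaches a Gaussian model. They proposed this as the route to optimal estimation under a wide class of distances.

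For {\it quadratic} losses the programme has been carried out. The optimal risk is the Holevo bound \cite{Holevo,GG,YFG,YCH,FY,LN}, and it lies between the Helstrom bound \cite{Helstrom} and twice that bound \cite{Carollo,TAD}. Tails of certain quadratic forms are treated in \cite{YCH}, and finite sample versions of the Holevo measurement in \cite{Ning}.

Many losses of interest are not quadratic, even locally. Examples are the trace norm, the probability of leaving a prescribed confidence region, and the largest error over a list of observables, which is the loss of shadow tomography \cite{Aaronson}. Classically they need no separate treatment: the H\'ajek--Le Cam theorem \cite{vdV} says that the Gaussian error with inverse Fisher covariance is optimal for all bowl-shaped losses at once.

This theorem cannot simply be applied to the measurement results. The Helstrom information does bound their Fisher information, but a collective measurement need not produce asymptotically Gaussian data, and Fisher information alone says little about such losses. For instance, a product of compactly supported densities on $\R^k$ can have the Fisher information of a standard Gaussian vector, while its largest coordinate stays bounded instead of growing like $\sqrt{\log k}$. The aim of this paper is to decide what remains of the theorem in the quantum case.

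We first explain the problem for $m$ oscillators. Let $\gamma(dz)=\pi^{-m}e^{-|z|^2}dz$ be the standard Gaussian measure on $\C^m$. Suppose that a coherent state has an unknown amplitude $z$, with a Gaussian prior. After any measurement and a rescaling, the posterior law of $z$ is a mixture of measures $|f|^2\gamma$ with $f$ entire. These are Husimi functions, that is convolutions of a Wigner function with the Wigner function of the vacuum, which is proportional to $e^{-2|z|^2}$. If Wigner functions were positive, Anderson's lemma would bound the concentration of the posterior by that of the vacuum factor. They are not positive, but the conclusion is true.

\begin{thm}\label{th.husimi}
Let $g$ have law $\gamma$. For every bounded log-concave function $\varphi\geq0$ on $\C^m$ and every entire $f\in L^2(\gamma)$,
\begin{equation}\label{eq.husimi}
\int\varphi\,|f|^2d\gamma\ \leq\ \sup_{y\in\C^m}\E\,\varphi\big(y+g/\sqrt2\big)\int|f|^2d\gamma .
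\end{equation}
In particular $\int_K|f|^2d\gamma\leq\gamma(\sqrt2K)\int|f|^2d\gamma$ for every closed convex set $K=-K$.
\end{thm}

The factor $\sqrt2$ is optimal: take $K=\{|\re z_1|\leq a\}$ and $f=e^{-sz_1^2/2}$ with $s\uparrow1$. The closest earlier result that we know is the correlation inequality of Barthe and Cordero-Erausquin \cite{BCE}. It concerns plurisubharmonic functions invariant under $z\mapsto e^{it}z$, whereas the set $K$ above need have no relation to the complex structure. A real ancestor is Harg\'e's inequality \cite{Harge}.

The main result of the paper is Theorem \ref{th.main}. Let $J$ be the Helstrom information of a regular model, $Z\sim N(0,J^{-1})$, and $R(\ell)$ the local asymptotic minimax risk. Then
\begin{align*}
\E\ell(Z)\leq R(\ell)\leq\E\ell(\sqrt2Z)&\quad\text{for D-invariant models and bowl-shaped $\ell$},\\
\E\ell(Z/25)\leq R(\ell)\leq\E\ell(\sqrt2Z)&\quad\text{for all regular models and even convex $\ell$}.
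\end{align*}
The first line covers the model of \cite{KG}, with no restriction on the spectrum. Its lower bound fails for a one-parameter family of pure qubit states (Proposition \ref{prop.fail}).

Theorem \ref{th.finite} is a finite sample version for a completely unknown state. Pelecanos, Spilecki and Wright \cite{PSW} showed that $O(\log M/\epsilon^2)$ copies suffice to estimate $M$ bounded observables when $\epsilon=O(1/d)$. Chen, Gong and Zhou \cite{CGZ} gave bounds adapted to the observables, for measurements acting on few copies at a time. We obtain the high precision sample complexity of each individual family of observables within a factor $2+o(1)$, with all collective measurements allowed (Corollary \ref{cor.sample}).

The new content lies in the lower bounds. The upper bounds use the estimator of Pelecanos, Spilecki, Tang and Wright \cite{PSTW}, whose second moments were already known. The lower bounds rest on the following observations:
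\begin{itemize}
\item In terms of a purification, the likelihood of any outcome is a sum of squared moduli of holomorphic polynomials, divided by a normalisation. For a suitable prior the posterior is therefore exactly a Husimi function, at every $n$.
\item Husimi functions, with variable Hermitian metric, form a class which is stable under multiplication by real Gaussian weights. This gives a maximum principle, in which the weight is the Hessian of a comparison function. The idea of following such weights is suggested by Eldan's stochastic localisation \cite{Eldan}.
\item In a general model the Bayes error is the position variable of a wave function whose momentum is Gaussian (compare \cite{Tsang} for quadratic losses). An uncertainty principle for arbitrary convex functions then gives the constant $1/25$.
\end{itemize}

Section \ref{sec.models} introduces the statistical notions and section \ref{sec.results} states the results. Section \ref{sec.explicit} describes the measurement and the prior. In section \ref{sec.steps} we reduce the theorems to five lemmas. These and Theorem \ref{th.husimi} are proved in section \ref{sec.technical}.

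\section{Classical and quantum estimation problems}\label{sec.models}

\subsection{Bowl-shaped losses}

A function $\ell:\R^k\to[0,\infty)$ is {\it bowl-shaped} if all the sets $\{\ell\leq u\}$ are closed, convex and symmetric about the origin. Nonnegative even convex functions are bowl-shaped, and so is the indicator of $\{N>a\}$ for a seminorm $N$.

Anderson's lemma \cite{Anderson} states that $\Pb(Y+a\in K)\leq\Pb(Y\in K)$ for a centred Gaussian vector $Y$, a closed symmetric convex set $K$ and any $a$. Hence $\E\ell(Y)$ increases with the covariance of $Y$. The H\'ajek--Le Cam theorem \cite[Theorem 8.11]{vdV} deduces from this lemma that the local minimax risk of a regular classical model is at least $\E\ell(Y)$, where the covariance of $Y$ is the inverse Fisher information.

\subsection{Quantum models and the local minimax risk}

Let $\{\rho_\theta\}$ be a family of density matrices on $\C^d$, indexed by an open subset of $\R^k$. Fix $\theta_0$, write $\rho=\rho_{\theta_0}$, and let $\Pi$ be the support projection of $\rho$. Suppose that $\theta\mapsto\sqrt{\rho_\theta}$ is differentiable at $\theta_0$, with partial derivatives $S_j$. This holds for every smooth family of constant rank. For $v\in\ker\rho$ the function $\langle v,\sqrt{\rho_\theta}v\rangle$ has a minimum at $\theta_0$, so
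\begin{equation}\label{eq.kernel}
(\one-\Pi)S_j(\one-\Pi)=0 .
\end{equation}
The {\it symmetric logarithmic derivatives} $L_j=L_j^*$ and the {\it Helstrom information} $J$ are defined by
$$
\partial_j\rho=\tfrac12(L_j\rho+\rho L_j),\qquad J_{ij}=\re\Tr(\rho L_iL_j)=\Tr(L_i\,\partial_j\rho).
$$

\begin{defin}
The model is \emph{regular} at $\theta_0$ if $\sqrt{\rho_\theta}$ is differentiable there and $J$ is invertible. It is \emph{D-invariant} \cite{Holevo} if moreover each $i[L_j,\rho]$ is a real linear combination of $\partial_1\rho,\dots,\partial_k\rho$.
\end{defin}

Commuting models are D-invariant. So is the model of all states of rank $r$, since its tangent space consists of all traceless Hermitian $X$ with $(\one-\Pi)X(\one-\Pi)=0$.

An estimator $\hat h$ of the local parameter $h$ is the outcome of an arbitrary POVM on $(\C^d)^{\otimes n}$ with values in $\R^k$, applied to $\rho_{\theta_0+h/\sqrt n}^{\otimes n}$. The {\it local asymptotic minimax risk} at $\theta_0$ is
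\begin{equation}\label{eq.risk}
R(\ell):=\lim_{c\to\infty}\ \liminf_{n\to\infty}\ \inf_{\hat h}\ \sup_{|h|\leq c}\ \E_h\,\ell(\hat h-h).
\end{equation}

\section{The minimax theorem in quantum statistics}\label{sec.results}

\subsection{The main theorem}

\begin{thm}\label{th.main}
Let the model be regular at $\theta_0$ and let $Z\sim N(0,J^{-1})$.
\begin{enumerate}
\item[(i)] For every bowl-shaped loss, $R(\ell)\leq\E\ell(\sqrt2Z)$.
\item[(ii)] If the model is D-invariant, then $R(\ell)\geq\E\ell(Z)$ for every bowl-shaped loss.
\item[(iii)] Whether or not the model is D-invariant, $R(\ell)\geq\E\ell(Z/25)$ for every even convex loss $\ell:\R^k\to[0,\infty)$.
\end{enumerate}
\end{thm}

The bound (i) also holds with $\limsup$ in \eqref{eq.risk}. It is achieved by a measurement which depends only on $n$ and $d$, followed by a classical computation which uses the model and $\theta_0$. Thus in a D-invariant model, this one measurement on $2n$ copies does asymptotically at least as well as any measurement on $n$ copies designed for the loss at hand. Since $\ell$ may depend on a linear image of its argument, nuisance parameters are included.

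The constants in (i) and (ii) cannot be improved. Equality holds in (ii) for commuting models, by the classical theory. It holds in (i) for the model of all pure states with $\ell(h)=h^TJh$, where the Holevo bound is twice the Helstrom bound \cite{Hayashi98,GG}. We do not determine $R(\ell)$ exactly for a general loss, and we do not claim that $25$ is sharp.

The hypothesis in (ii) is needed. The following example is in the spirit of the gap between different quantum Fisher informations found by Hayashi \cite{Hayashi02} for large deviations.

\begin{prop}\label{prop.fail}
Consider the pure qubit states $(\cos(\theta/2),\sin(\theta/2))$ at $\theta_0=0$, where $J=1$. For every $a>0$ the loss $\ell(x)=1_{\{|x|>a\}}$ satisfies $R(\ell)<\E\ell(Z)$.
\end{prop}

\subsection{A completely unknown state at finite sample size}

Let $\St_r$ be the set of states on $\C^d$ of rank at most $r$. For a state $\rho$ let $Z_\rho$ be the centred Gaussian traceless Hermitian matrix with
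$$
\mathrm{Var}\,\Tr(AZ_\rho)=\Tr(\rho A^2)-(\Tr\rho A)^2\qquad(A=A^*).
$$
For a seminorm $N$ on traceless Hermitian matrices put
$$
w:=\sup_{\rho\in\St_r}\E N(Z_\rho).
$$
Estimators $\tilde\rho$ now act on $\rho^{\otimes n}$ and take values in the Hermitian matrices of trace one.

\begin{thm}\label{th.finite}
There is a universal constant $C$ with the following property. Let $d\geq2$, $1\leq r\leq d$ and $n\geq rd$. Let $N$ be any seminorm, and let $F:[0,\infty)\to[0,\infty)$ be nondecreasing and $1$-Lipschitz. Then every estimator $\tilde\rho$ satisfies
\begin{equation}\label{eq.finite.lower}
\sup_{\rho\in\St_r}\E F\big(\sqrt n\,N(\tilde\rho-\rho)\big)\geq\sup_{\rho\in\St_r}\E F\big(N(Z_\rho)\big)-Cw\,(rd/n)^{1/4}.
\end{equation}
The estimator $\hat\rho_n$ of \eqref{eq.estimator}, which depends only on $n,d,r$, satisfies for all $\rho\in\St_r$
\begin{equation}\label{eq.finite.upper}
\E F\big(\sqrt n\,N(\hat\rho_n-\rho)\big)\leq\E F\big(\sqrt2N(Z_\rho)\big)+Cw\,(rd/n)^{1/2}.
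\end{equation}
\end{thm}

Taking $F(x)=x$, the minimax error in every seminorm lies between $(1-o(1))w/\sqrt n$ and $(\sqrt2+o(1))w/\sqrt n$ as $n/(rd)\to\infty$. This cannot hold uniformly for $n\ll rd$: in the trace norm $w$ is of order $\sqrt{rd}$, while a constant estimator has error at most $2$.

To state the result in terms of sample complexity, let $n(\epsilon,\delta)$ be the least $n$ for which some estimator satisfies $\Pb(N(\tilde\rho-\rho)>\epsilon)\leq\delta$ for all $\rho\in\St_r$. Define the Gaussian quantile
$$
q:=\inf\Big\{u\geq0:\ \sup_{\rho\in\St_r}\Pb(N(Z_\rho)>u)\leq\delta\Big\}.
$$

\begin{cor}\label{cor.sample}
For $\delta,\eta\in(0,1)$ there is $c=c(\delta,\eta)>0$ such that for all $d\geq2$, $r\leq d$, all nonzero seminorms $N$ and all $0<\epsilon\leq c\,q/\sqrt{rd}$,
$$
(1-\eta)\,q^2/\epsilon^2\ \leq\ n(\epsilon,\delta)\ \leq\ (2+\eta)\,q^2/\epsilon^2 .
$$
\end{cor}

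For shadow tomography one takes $N(X)=\max_i|\Tr(O_iX)|$. Then $q$ is a quantile of the largest modulus of classical Gaussian variables having the symmetrised covariances of the $O_i$. At high precision, the failure of the observables to commute therefore costs at most a factor $2+o(1)$ over this classical expression, and it cannot bring a gain at leading order.

\section{Explicit form of the measurement and of the prior}\label{sec.explicit}

\subsection{Amplitudes}

We give $\C^{d\times r}$ the inner product $\langle\phi,\chi\rangle=\Tr(\phi^*\chi)$ and the associated norm $|\cdot|$. An {\it amplitude} of $\rho\in\St_r$ is a matrix $\psi\in\C^{d\times r}$ with $\psi\psi^*=\rho$. As a unit vector, it is a purification of $\rho$. For $z\in\psi^\perp$ we put
\begin{equation}\label{eq.chart}
\psi_z=\frac{\psi+z}{\sqrt{1+|z|^2}},\qquad\rho_z=\psi_z\psi_z^*,\qquad\Lambda(z)=z\psi^*+\psi z^*.
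\end{equation}
We have $\Tr(A\Lambda(z))=2\re\langle A\psi,z\rangle$ for Hermitian $A$. So if $g$ is a standard complex Gaussian vector in $\psi^\perp$, then
\begin{equation}\label{eq.Lg}
\Lambda(g)\ \text{ has the law of }\ \sqrt2Z_\rho .
\end{equation}

Unit vectors satisfy $|\langle\phi,\chi\rangle|\geq1-|\phi-\chi|^2/2$. Hence, if two sequences of amplitudes differ by $o(n^{-1/2})$, their $n$-fold tensor powers define pure states whose trace distance tends to zero. The same is then true of the reduced states on $(\C^d)^{\otimes n}$.

\subsection{Description of the measurement}

Tang, Wright and Zhandry \cite{TWZ} constructed a channel which maps $\rho^{\otimes n}$, for every $\rho\in\St_r$, to $n$ copies of the pure state $\psi W$, where $W$ is a single Haar distributed element of $U(r)$ (see \cite[Theorem 1.1]{PSTW}). As in \cite{PSTW}, we follow it by Hayashi's covariant measurement \cite{Hayashi98}. The outcome is a unit vector $\phi\in\C^{d\times r}$ with density proportional to $|\langle\phi,\psi W\rangle|^{2n}$. With the bias correction of \cite{GPS}, the estimator is
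\begin{equation}\label{eq.estimator}
\hat\rho_n=\frac{(n+rd)\,\phi\phi^*-r\one}{n}.
\end{equation}
The law of the $d\times d$ matrix $\phi\phi^*$ does not depend on $W$, so we may take $W=\one$.

\subsection{Description of the prior}

Let $\V\subset\psi^\perp$ be a complex subspace of dimension $m\geq1$, and let $\alpha>0$. We choose the state $\rho_z$ at random, with $z\in\V$ distributed according to
\begin{equation}\label{eq.prior}
\pi_n(dz)\ \propto\ (1+|z|^2)^n\,e^{-(1+\alpha)n|z|^2}\,dz .
\end{equation}
The first factor cancels the normalisation of $\rho_z^{\otimes n}$. The parameter $\alpha$ measures the information in the prior relative to that in the sample, and will be small.

\section{Main steps of the proof}\label{sec.steps}

In this section and in section \ref{sec.linear}, $C$ denotes universal constants.

\subsection{The finite sample bounds}

The first lemma is the statistical form of Theorem \ref{th.husimi}. It contains no approximation.

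\begin{lem}\label{lem.bayes}
Let $T$ be a real linear map from $\V$ to a finite dimensional real vector space, and let $\ell$ be bowl-shaped on that space. If $z\sim\pi_n$ and $\hat a$ is any estimator based on $\rho_z^{\otimes n}$, then
$$
\E\,\ell\big(\hat a-T(\sqrt n\,z)\big)\geq\E\,\ell\Big(T(g)\big/\sqrt{2(1+\alpha)}\Big),
$$
where $g$ is standard complex Gaussian in $\V$. Moreover
\begin{equation}\label{eq.moments}
\E|z|^2\leq\frac m{\alpha n},\qquad\mathrm{Var}\,|z|^2\leq\frac m{(\alpha n)^2}.
\end{equation}
\end{lem}

The second lemma says that all nonlinear terms are controlled by the same quantity $w$ as the linear ones. This is the source of the uniformity in the seminorm.

\begin{lem}\label{lem.linear}
Fix $\rho\in\St_r$ with amplitude $\psi$, and take $\V=\psi^\perp$. Extend $N$ to all Hermitian matrices by $N(X):=N(X-\Tr(X)\rho)$.
\begin{enumerate}
\item[(a)] There is a nonrandom Hermitian matrix $Q$ such that, for $z\sim\pi_n$,
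$$\E N\big(\rho_z-\Lambda(z)-Q\big)\leq Cw\sqrt{rd}/(\alpha n).$$
\item[(b)] If $n\geq rd$, one can couple $\hat\rho_n$ and $Z_\rho$ so that
$$\E N\big(\sqrt n(\hat\rho_n-\rho)-\sqrt2Z_\rho\big)\leq Cw\sqrt{rd/n}.$$
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem \ref{th.finite}]
Inequality \eqref{eq.finite.upper} follows from (b). For \eqref{eq.finite.lower}, fix $\rho\in\St_r$ and note that every $\rho_z$ lies in $\St_r$. Apply Lemma \ref{lem.bayes} with $T=\Lambda$, $\ell=F\circ N$ and $\hat a=\sqrt n(\tilde\rho-Q)$. By (a) and \eqref{eq.Lg}, the risk of $\tilde\rho$ averaged over $\pi_n$ is at least
$$
\E F\Big(\frac{N(Z_\rho)}{\sqrt{1+\alpha}}\Big)-\frac{Cw}\alpha\sqrt{\frac{rd}n}\ \geq\ \E F\big(N(Z_\rho)\big)-\frac{\alpha w}2-\frac{Cw}\alpha\sqrt{\frac{rd}n}.
$$
Take $\alpha=(rd/n)^{1/4}$, and then the supremum over $\rho$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.sample}]
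Let $\tau(u)$ be the probability that a standard real Gaussian variable exceeds $u$ in modulus, and define $a$ by $\tau(a)=\delta$. The S-inequality of Lata{\l}a and Oleszkiewicz \cite{LO} gives, for any seminorm $Y$ of a centred Gaussian vector, $u>0$ and $s\geq1$,
\begin{align*}
\Pb(Y>u)\leq\delta&\ \Longrightarrow\ \Pb(Y>su)\leq\tau(sa),\\
\Pb(Y>u)\geq\delta&\ \Longrightarrow\ \Pb(Y>u/s)\geq\tau(a/s).
\end{align*}
We have $q>0$, since a nonscalar observable has positive variance in some pure state. Integrating the first implication at $u=q$ gives $w\leq(1+1/a)q$.

Fix $s>1$. Apply \eqref{eq.finite.upper} to a multiple of the function which rises linearly from $0$ to $1$ on $[\sqrt2sq,\sqrt2s^2q]$ and is constant elsewhere. For all $\rho\in\St_r$ this gives
$$
\Pb\big(\sqrt nN(\hat\rho_n-\rho)>\sqrt2s^2q\big)\leq\tau(sa)+C_{s,\delta}(rd/n)^{1/2}.
$$
In the other direction, some $\rho$ has $\Pb(N(Z_\rho)>q/s)>\delta$, and hence $\Pb(N(Z_\rho)>q/s^2)\geq\tau(a/s)$. Inequality \eqref{eq.finite.lower}, with a ramp on $[q/s^3,q/s^2]$, gives for every estimator
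$$
\sup_\rho\Pb\big(\sqrt nN(\tilde\rho-\rho)>q/s^3\big)\geq\tau(a/s)-C_{s,\delta}(rd/n)^{1/4}.
$$
Now $\tau(sa)<\delta<\tau(a/s)$. So if $q^2/(\epsilon^2rd)$ is large enough in terms of $s$ and $\delta$, then $\lceil2s^4q^2/\epsilon^2\rceil$ copies suffice, while $\lfloor s^{-6}q^2/\epsilon^2\rfloor$ or fewer do not. Choose $s$ close to $1$.
\end{proof}

\subsection{The upper bound for a regular model}

\begin{proof}[Proof of Theorem \ref{th.main}(i)]
Use \eqref{eq.estimator} with $r=d$ and put $\hat h=\sqrt n\,J^{-1}(\Tr L_j\hat\rho_n)_{j\leq k}$. We have $\Tr(L_j\rho)=0$ and $\Tr(L_j\partial_i\rho)=J_{ij}$, and the vector $(\Tr L_jZ_\rho)_j$ has covariance $J$. The law of $Z_\sigma$ is continuous in $\sigma$. So by Lemma \ref{lem.linear}(b), along any bounded sequence $h_n$ of local parameters, $\hat h-h_n$ converges in law to $\sqrt2Z$.

Let $\ell_c$ be the supremum of $\ell$ on the ball of radius $c$. It is finite, because the maximum of $\ell$ on a cube is reached at a vertex. Replace $\hat h$ by $0$ when $|\hat h|>b$, where $b>c$. For $|h|\leq c$ the resulting loss is at most
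$$
\min\{\ell(\hat h-h),\ell_{b+c}\}+\ell_c\,1_{\{|\hat h|>b\}}.
$$
Boundaries of convex sets are Lebesgue null, so the expectation of the first term converges, as one sees by integrating over its level sets. The upper limit of the maximal risk is therefore at most $\E\ell(\sqrt2Z)+\ell_c\Pb(|\sqrt2Z|\geq b-c)$. Let $b\to\infty$.
\end{proof}

\subsection{Why D-invariance gives the Helstrom bound}

From now on $r=d$ and $\psi=\sqrt\rho$. The next lemma shows that a D-invariant model contains, to first order, a family \eqref{eq.chart} indexed by a {\it complex} subspace.

\begin{lem}\label{lem.gauge}
Let the model be regular and D-invariant, and let $\V$ be the complex span of the $L_j\psi$. There is a real linear map $h:\V\to\R^k$ such that $h(g)/\sqrt2\sim N(0,J^{-1})$ for $g$ standard complex Gaussian in $\V$, and
$$
\big\|\rho_{z/\sqrt n}^{\otimes n}-\rho_{\theta_0+h(z)/\sqrt n}^{\otimes n}\big\|_1\to0
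$$
uniformly on bounded subsets of $\V$. Here the first state is that of \eqref{eq.chart} and the second is that of the model.
\end{lem}

\begin{proof}[Proof of Theorem \ref{th.main}(ii)]
By monotone convergence we may assume that $\ell$ is bounded. Apply Lemma \ref{lem.bayes} with $T=h$. By \eqref{eq.moments}, the event $\sqrt n|z|>b$ has prior probability at most $m/(\alpha b^2)$. Outside this event, Lemma \ref{lem.gauge} lets us pass to the states of the model, with bounded local parameter and with an error which tends to zero uniformly over estimators. Thus
$$
R(\ell)\geq\E\ell\big(Z/\sqrt{1+\alpha}\big)-\frac{m}{\alpha b^2}\sup\ell .
$$
Let $b\to\infty$ and then $\alpha\to0$, using lower semicontinuity of $\ell$ and Fatou's lemma.
\end{proof}

\subsection{General models}

Here we use the elementary form of local asymptotic normality for pure states (see \cite{GK,BGN}). Let $\mathcal F(\V)=\bigoplus_j\mathrm{Sym}^j\V$ be the Fock space, with coherent vectors $|z\rangle=e^{-|z|^2/2}\bigoplus_jz^{\otimes j}/\sqrt{j!}$.

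\begin{lem}\label{lem.fock}
There are isometries $\mathrm{Sym}^n(\C\psi\oplus\V)\to\mathcal F(\V)$ under which $\psi_{z/\sqrt n}^{\otimes n}$ converges in norm to $|z\rangle$, uniformly on bounded subsets of $\V$.
\end{lem}

The last lemma is an uncertainty principle. Its hypothesis says that the momentum has law $N(0,\one/4)$. Below, $G$ denotes a standard real Gaussian vector and $c_0=0.0577$.

\begin{lem}\label{lem.uncertainty}
Let $\mathcal K$ be a separable Hilbert space and let $\Psi\in L^2(\R^k;\mathcal K)$ satisfy
$$
\int\langle\Psi(x),\Psi(x+v)\rangle\,dx=e^{-|v|^2/8}\qquad(v\in\R^k).
$$
Let $X$ have density $\|\Psi\|^2$, and assume $\E|X|<\infty$. Then $\E\ell(X)\geq\E\ell(c_0G)$ for every even $\ell$ which is the maximum of finitely many affine functions.
\end{lem}

\begin{proof}[Proof of Theorem \ref{th.main}(iii)]
By monotone convergence we may assume that $\ell\geq0$ has the form required in Lemma \ref{lem.uncertainty}.

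{\it Reduction to coherent states.} Put $I_{ij}=4\Tr(S_iS_j)$ and $S(h)=\sum_jh_jS_j$. In an eigenbasis of $\rho$, with eigenvalues $\mu_a$,
$$
h^TJh=\sum_{\mu_a+\mu_b>0}\frac{2(\sqrt{\mu_a}+\sqrt{\mu_b})^2}{\mu_a+\mu_b}\,|S(h)_{ab}|^2 .
$$
The fractions lie in $[2,4]$, so \eqref{eq.kernel} gives $J\leq I\leq2J$. A linear change of parameters does not affect \eqref{eq.risk}, and we assume $I=\one$.

The $S_j$ are orthogonal to $\psi$; let $\V$ be their complex span. The coherent vectors $e_h:=|S(h)\rangle$ satisfy $\langle e_h,e_{h'}\rangle=e^{-|h-h'|^2/8}$, because the inner products of the $S_j$ are real. Also $\sqrt{\rho_{\theta_0+h/\sqrt n}}=\psi_{S(h)/\sqrt n}+o(n^{-1/2})$ uniformly for $|h|\leq c$. Given a POVM for the model, let it act on the purified copies, compress it to $\mathrm{Sym}^n(\C\psi\oplus\V)$, and assign the outcome $0$ to the rest of $\mathcal F(\V)$. By Lemma \ref{lem.fock}, its outcome law in $e_h$ differs from the original one by $o(1)$ in total variation, uniformly in $|h|\leq c$ and in the POVM.

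{\it Truncation.} Let $P$ project onto the span of the slopes of $\ell$. As $\ell$ is even, there are constants $c_1,c_2>0$ with
$$c_1|Px|-c_2\leq\ell(x)=\ell(Px)\leq c_2(1+|x|),$$
where we keep only slopes that are active on an open set. Replace an outcome $a$ by $Pa$, and then by $0$ if $|Pa|>c_3c$. For a suitable $c_3=c_3(\ell)$ and all $c\geq1$, this does not increase the loss at any $|h|\leq c$. Rounding to a finite set then changes the loss by at most $1/c$.

Let $\pi$ be the density of $N(0,\one/\alpha)$. For the modified estimator, the region $|h|>c$ contributes at most a constant times $\int_{|h|>c}|h|\pi(h)dh$ to the Bayes risk, and this vanishes as $c\to\infty$. It follows that $R(\ell)$ is at least the infimum of the Bayes risks for $\pi$ in the model $\{e_h\}$, over POVMs $\{M_a\}$ with finitely many outcomes.

{\it The error as a position variable.} For such a POVM define
$$
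\Psi(x)=\bigoplus_a\sqrt{\pi(x+a)}\ M_a^{1/2}e_{x+a}.
$$
Then $\|\Psi\|^2$ is the density of $h-\hat h$, and
$$
\int\langle\Psi(x),\Psi(x+v)\rangle dx=\int\sqrt{\pi(h)\pi(h+v)}\,\langle e_h,e_{h+v}\rangle\,dh=e^{-(1+\alpha)|v|^2/8}.
$$
After rescaling, Lemma \ref{lem.uncertainty} bounds the Bayes risk below by $\E\ell(c_0G/\sqrt{1+\alpha})$. Letting $\alpha\to0$ gives $R(\ell)\geq\E\ell(c_0G)$. Finally $\one=I^{-1}\geq J^{-1}/2$ and $c_0/\sqrt2>1/25$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.fail}]
Apply Lemma \ref{lem.fock} with $r=1$ and $\psi=(1,0)$. The local model converges, under isometries, to the wave functions $\chi(x-h)$, where $\chi>0$ and $\chi^2$ is the standard normal density.

Let $K$ be multiplication by $1_{[-a,a]}$. The Fourier transform of $K\chi$ is real and equals $2\chi(a)\sin(ap)/p+O(p^{-2})$, so it is negative on some interval. Let $E$ be the spectral projection of the momentum for this interval. The Fourier transform of $\chi$ is positive, and hence $\langle K\chi,E\chi\rangle<0$.

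Apply the unitary $\one-2E$, which commutes with translations, and then measure the position. For every $h$, the error lies in $[-a,a]$ with probability
$$
\|K(\one-2E)\chi\|^2\geq\|K\chi\|^2-4\langle K\chi,E\chi\rangle>\|K\chi\|^2=\Pb(|Z|\leq a).
$$
This proves the claim.
\end{proof}

\section{Technical proofs}\label{sec.technical}

\subsection{Husimi functions and their covariance}

In this subsection and the next we identify $\C^m$ with $\R^{2m}$, and all matrices are real. Let $\Omega$ be multiplication by $i$. The complex linear part of a matrix $M$ is $M_h=(M+\Omega^TM\Omega)/2$. A symmetric matrix is called {\it Hermitian} if it commutes with $\Omega$.

For a positive definite Hermitian $A$, let $\Hus(A)$ be the set of probability measures with density proportional to $|f(z)|^2e^{-z^TAz}$, with $f$ entire. Put $\Sigma=\Sigma_A=(4A)^{-1}$.

Real linear forms are real parts of holomorphic ones. For symmetric $B$, the form $z^T(B-B_h)z$ is the real part of a holomorphic quadratic form. Consequently $\Hus(A)$ is invariant under translations, and for $B\geq0$
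\begin{equation}\label{eq.tilt}
\mu\in\Hus(A)\ \Longrightarrow\ \frac{e^{b^Tz-z^TBz}\mu}{\int e^{b^Tz-z^TBz}d\mu}\in\Hus(A+B_h),
\end{equation}
whenever the integral is finite.

The following is a form of the Heisenberg relation.

\begin{lem}\label{lem.cov}
Let $\mu\in\Hus(A)$ have finite covariance matrix $C_\mu$. Then $C_\mu\geq\Sigma$, and for every symmetric $H$
\begin{equation}\label{eq.heisenberg}
\Tr(H\Sigma HC_\mu)\geq2\Tr(H\Sigma H_h\Sigma).
\end{equation}
\end{lem}

\begin{proof}
After a translation and a complex linear change of variables, $\mu=|f|^2\gamma$ is centred and $\Sigma=\one/4$. Let $l(z)=\sum_j(a_jz_j+b_j\bar z_j)$. Then $lf$ is the sum of a holomorphic function and $\sum_jb_j(\bar z_j-\partial_j)f$. The functions $(\bar z_j-\partial_j)f$ are orthonormal in $L^2(\gamma)$ and orthogonal to the holomorphic functions. For polynomials this follows by integration by parts, and it extends to $f$ by Taylor truncation because $|z|f\in L^2(\gamma)$. Hence $\int|l|^2d\mu\geq|b|^2$. Applying this to $\bar l$ gives
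$$
\int|l|^2d\mu\geq|a|^2 .
$$
For the real form $l=v^Tz$ we have $|a|=|v|/2$, so $C_\mu\geq\one/4$. Summing instead over the $m$ complex coordinates of $Hz$ gives $\Tr(H^2C_\mu)\geq\frac12\Tr(H_h^2)=\frac12\Tr(HH_h)$. This is \eqref{eq.heisenberg}.
\end{proof}

\subsection{Proof of Theorem \ref{th.husimi} by a maximum principle}

{\it Smoothing.} We may assume that $\varphi$ is not almost everywhere zero. Let $\varphi_\epsilon$ be the convolution of $\varphi$ with $N(0,\epsilon\one)$, multiplied by $e^{-\epsilon|z|^2}$. Then $\varphi_\epsilon\to\varphi$ boundedly and almost everywhere, and the supremum in \eqref{eq.husimi} is no larger for $\varphi_\epsilon$ than for $\varphi$. Convolution preserves log-concavity \cite{BL}, and $-\nabla^2\log\varphi_\epsilon\leq(2\epsilon+1/\epsilon)\one$. So it suffices to treat $\varphi=e^{-V}$ with $V$ smooth and
$$
\lambda_0\one\leq\nabla^2V\leq\lambda_1\one,\qquad0<\lambda_0\leq\lambda_1<\infty .
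$$
For Hermitian $A\geq\one$, $Y_A\sim N(0,\Sigma_A)$ and $\xi\in\R^{2m}$, define
\begin{align*}
p(A,\xi)&=\sup_{\mu\in\Hus(A)}\log\int e^{\xi^Tz-V(z)}d\mu,\\
p_0(A,\xi)&=\sup_y\ \log\E\,e^{\xi^T(y+Y_A)-V(y+Y_A)} .
\end{align*}
We must show that $p(\one,0)\leq p_0(\one,0)$.

\medskip
{\it The function $p$.} After the change of variables $z\mapsto A^{1/2}z$, the number $e^{p}$ is the norm of the Toeplitz operator with symbol $\beta(z)=\exp(\xi^TA^{-1/2}z-V(A^{-1/2}z))$, acting on the entire functions in $L^2(\gamma)$. The symbol depends continuously on $(A,\xi)$ in the uniform norm, so $p$ is continuous.

Since $0<\beta\leq c'e^{-c|z|^2}$ for some $c,c'>0$, the operator is positive and compact. The supremum is therefore attained at an eigenfunction $f$, which satisfies
$$
e^pf(z)=\int\beta(u)f(u)\,e^{\sum_jz_j\bar u_j}\,\gamma(du).
$$
By the Cauchy--Schwarz inequality, $|f(z)|^2\leq c''e^{|z|^2/(1+2c)}$. Thus a maximising $\mu$ exists and has Gaussian tails, which justifies the differentiations below.

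\medskip
{\it The function $p_0$.} Let $U(y)=-\log\E e^{-V(y+Y_A)}$. Its Hessian is $\Sigma^{-1}-\Sigma^{-1}C_y\Sigma^{-1}$, where $C_y$ is the covariance of the density proportional to $e^{-V(z)-(z-y)^T\Sigma^{-1}(z-y)/2}$. The Cram\'er--Rao and Brascamp--Lieb \cite{BL} inequalities give
$$(\lambda_1\one+\Sigma^{-1})^{-1}\leq C_y\leq(\lambda_0\one+\Sigma^{-1})^{-1}.$$
Since $\Sigma\leq\one/4$, we obtain, with $\lambda_*=(1/\lambda_0+1/4)^{-1}$,
\begin{equation}\label{eq.Hbounds}
\lambda_*\one\leq\nabla^2U\leq\lambda_1\one,\qquad\nabla^2U\leq\Sigma^{-1}.
\end{equation}
Completing the square shows that
$$
p_0(A,\xi)=\sup_y\{\xi^Ty-U(y)\}-\tfrac12\xi^T\Sigma\xi .
$$
So $p_0$ is smooth. Let $H=\nabla^2U(y)$ at the unique point $y$ with $\nabla U(y)=\xi$. By the heat equation, a variation $d\Sigma$ changes $U(y)$ by $\frac12\Tr((H-\xi\xi^T)d\Sigma)$, and hence changes $p_0$ by $-\frac12\Tr(H\,d\Sigma)$. As $d\Sigma=-4\Sigma\,dA\,\Sigma$, we have for Hermitian $B$
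\begin{equation}\label{eq.p0}
\nabla_\xi^2p_0=H^{-1}-\Sigma,\qquad\frac d{ds}p_0(A+sB,\xi)\Big|_{s=0}=2\Tr(H\Sigma B\Sigma).
\end{equation}
Let $V^*$ be the Legendre transform of $V$. Clearly $p\leq V^*(\xi)$, and Jensen's inequality gives $p_0\geq V^*(\xi)-\frac{\lambda_1}2\Tr\Sigma$. Therefore
\begin{equation}\label{eq.apriori}
p(A,\xi)-p_0(A,\xi)\leq\tfrac{\lambda_1}2\Tr\Sigma_A .
\end{equation}

\medskip
{\it The maximum principle.} Fix $T,\epsilon>0$ and $0<\delta<4\epsilon/(m\lambda_1^3)$. Consider
$$
\Delta(t,A,\xi)=p(A,\xi)-p_0(A,\xi)+\epsilon t-\delta|\xi|^2
$$
for $0\leq t\leq T$, Hermitian $A$ with $(1+\lambda_*t)\one\leq A\leq(1+\lambda_1t)\one$, and all $\xi$. By continuity and \eqref{eq.apriori}, it attains its maximum at some point $(t,A,\xi)$. We claim that $t=T$.

Let $\mu$ attain $p(A,\xi)$, and let $\nu$ be the probability measure proportional to $e^{\xi^Tz-V}\mu$. By \eqref{eq.tilt}, the function
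$$
(b,\eta)\mapsto\log\int e^{(b+\eta)^Tz}d\nu-\log\int e^{b^Tz}d\mu-p_0(A,\xi+\eta)-\delta|\xi+\eta|^2
$$
is maximal at $(0,0)$. The first order condition in $b$ says that $\mu$ and $\nu$ have the same mean $x$. By \eqref{eq.p0}, the second order condition is
$$
(b+\eta)^TC_\nu(b+\eta)\leq b^TC_\mu b+\eta^T(H^{-1}-\Sigma+2\delta\one)\eta .
$$
Taking $\eta=H\Sigma v$ and $b=v-\eta$, for arbitrary $v$, we find
\begin{equation}\label{eq.second}
C_\mu-C_\nu\geq\Sigma HC_\mu+C_\mu H\Sigma-\Sigma H(C_\mu-\Sigma)H\Sigma-\Sigma H\Sigma-2\delta\,\Sigma H^2\Sigma .
\end{equation}
We take the trace of \eqref{eq.second} against $H$. By \eqref{eq.Hbounds} we have $H\Sigma H\Sigma H\leq H\Sigma H$, and by Lemma \ref{lem.cov} we have $C_\mu-\Sigma\geq0$. Hence
$$
\Tr\big(H\Sigma H\Sigma H(C_\mu-\Sigma)\big)\leq\Tr(H\Sigma HC_\mu)-\Tr(H\Sigma H\Sigma).
$$
Also $2\delta\Tr(H\Sigma H^2\Sigma)\leq\delta m\lambda_1^3/4<\epsilon$. Together with \eqref{eq.heisenberg}, these bounds give
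\begin{equation}\label{eq.key}
\Tr\big(H(C_\mu-C_\nu)\big)>\Tr(H\Sigma HC_\mu)-\epsilon\geq2\Tr(H\Sigma H_h\Sigma)-\epsilon .
\end{equation}

Suppose that $t<T$. Since $\lambda_*\one\leq H_h\leq\lambda_1\one$, the point $(t+s,A+sH_h,\xi)$ belongs to the domain for small $s>0$. By \eqref{eq.tilt}, the probability measure proportional to $e^{-s(z-x)^TH(z-x)}\mu$ belongs to $\Hus(A+sH_h)$. Using it in the definition of $p$, we get
$$
p(A+sH_h,\xi)\geq p(A,\xi)+s\Tr\big(H(C_\mu-C_\nu)\big)+o(s).
$$
By \eqref{eq.p0} and \eqref{eq.key}, $\Delta$ is strictly larger at the new point when $s$ is small. This contradiction proves that $t=T$.

By \eqref{eq.apriori} we conclude that
$$
p(\one,0)-p_0(\one,0)=\Delta(0,\one,0)\leq\frac{m\lambda_1}{4(1+\lambda_*T)}+\epsilon T .
$$
Letting $\epsilon\to0$ and then $T\to\infty$ proves \eqref{eq.husimi}. For $\varphi=1_K$ with $K$ symmetric, the supremum in \eqref{eq.husimi} is attained at $y=0$ by Anderson's lemma.\qed

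\subsection{Proof of Lemma \ref{lem.bayes} on the posterior}

A POVM on a finite dimensional space has a density $M_a\geq0$ with respect to its trace. The likelihood of the outcome $a$ is
$$
\Tr(M_a\rho_z^{\otimes n})=(1+|z|^2)^{-n}\,\big|M_a^{1/2}(\psi+z)^{\otimes n}\big|^2 .
$$
The entries of $M_a^{1/2}(\psi+z)^{\otimes n}$ are holomorphic polynomials in $z$. By \eqref{eq.prior}, the posterior law of $\sqrt{(1+\alpha)n}\,z$ is thus a mixture of probability measures $|f|^2\gamma$.

For each $u$, the set $\{z:\ell(a-T(\sqrt nz))\leq u\}$ is closed and convex. By Theorem \ref{th.husimi}, followed by Anderson's lemma in the target space of $T$, its posterior probability is at most $\Pb(\ell(T(g)/\sqrt{2(1+\alpha)})\leq u)$. Integrating the complementary probabilities over $u$ and $a$ proves the first claim.

The variable $t=|z|^2$ has density proportional to $t^{m-1}(1+t)^ne^{-(1+\alpha)nt}$. Put $\kappa(t)=\alpha nt+nt^2/(1+t)$. Integration by parts gives $\E\kappa(t)=m$ and $\mathrm{Cov}(\kappa(t),t)=\E t$. The function $t^2/(1+t)$ is nonnegative and increasing. Hence $\alpha n\E t\leq m$ and $\alpha n\mathrm{Var}\,t\leq\E t$, which is \eqref{eq.moments}.\qed

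\subsection{Proof of Lemma \ref{lem.linear} on the nonlinear terms}\label{sec.linear}

Here $m=rd-1$. Let $g$ be standard complex Gaussian in $\psi^\perp$, and put $u=g/|g|$ and $\bar\sigma=\E uu^*$. Then $\bar\sigma$ is a state and $m\bar\sigma=\E gg^*=r\one-\rho$. We first prove
\begin{gather}
N(\sigma)\leq3w\ \text{ for every state }\sigma,\qquad\E N(\Lambda(u))\leq2w/\sqrt m,\label{eq.aux1}\\
m\,\E N(uu^*-\bar\sigma)\leq\E N(gg^*-m\bar\sigma)\leq5w\sqrt m .\label{eq.aux2}
\end{gather}

Suppose that $A=A^*$ and $|\Tr(AX)|\leq N(X)$ for all traceless Hermitian $X$. Let $s_A$ be the difference between the extreme eigenvalues of $A$. In an equal superposition of the two corresponding eigenvectors, $A$ has variance $s_A^2/4$. So $w\geq\sqrt{2/\pi}\,s_A/2$. Since $|\Tr A(\sigma-\rho)|\leq s_A$, duality gives the first bound in \eqref{eq.aux1}. The second follows from \eqref{eq.Lg}, the independence of $u$ and $|g|$, and $\E|g|\geq\sqrt{m/2}$.

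The first inequality in \eqref{eq.aux2} is Jensen's, as $\E[gg^*|u]=m\,uu^*$. For the second, let $g'$ be an independent copy of $g$. The vectors $a=(g+g')/\sqrt2$ and $b=(g-g')/\sqrt2$ are independent copies of $g$, and
$$
\E N(gg^*-m\bar\sigma)\leq\E N(gg^*-g'g'^*)=\E N(ab^*+ba^*).
$$
By Jensen's inequality we may replace $b$ by a standard Gaussian vector in all of $\C^{d\times r}$. Condition on $a=|a|\chi$ and put $\sigma=\chi\chi^*\in\St_r$. By \eqref{eq.Lg}, $\chi b^*+b\chi^*$ has the law of $\sqrt2Z_\sigma+\zeta\sigma$, with $\zeta\sim N(0,2)$ independent of $Z_\sigma$. Its expected seminorm is at most $\sqrt2w+6w/\sqrt\pi\leq5w$. Since $\E|a|\leq\sqrt m$, this proves \eqref{eq.aux2}.

Below, $\equiv$ denotes equality up to a multiple of $\rho$, on which $N$ vanishes.

\medskip
{\it Proof of (a).} Write $z=\sqrt t\,u$ with $t$ and $u$ independent. Put $s=t/(1+t)$ and $Q=(\E s)\bar\sigma$. Then
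$$
\rho_z-\Lambda(z)-Q\equiv s(uu^*-\bar\sigma)+(s-\E s)\bar\sigma-s\sqrt t\,\Lambda(u).
$$
We have $s\leq t$, $s\sqrt t\leq t/2$ and $\mathrm{Var}\,s\leq\mathrm{Var}\,t$. By \eqref{eq.moments}, \eqref{eq.aux1} and \eqref{eq.aux2}, the expected seminorm is at most $(5+3+1)w\sqrt m/(\alpha n)$.

\medskip
{\it Proof of (b).} Let $\Phi\in\C^{d\times r}$ have density $|\langle\Phi,\psi\rangle|^{2n}/n!$ with respect to the standard Gaussian measure. Its direction has the law of $\phi$. Up to a phase, $\Phi=\sqrt\Gamma\psi+g$, where $\Gamma$ is a Gamma variable of shape $n+1$ independent of $g$. Put $c=(n+rd)/|\Phi|^2$. Then \eqref{eq.estimator} gives
\begin{equation}\label{eq.expansion}
n(\hat\rho_n-\rho)-\sqrt n\Lambda(g)\equiv(c\sqrt\Gamma-\sqrt n)\Lambda(g)+c\,(gg^*-m\bar\sigma)+(c-1)m\bar\sigma .
\end{equation}
The variable $|\Phi|^2=\Gamma+|g|^2$ is Gamma of shape $n+rd$, so
$$
\E\big[(c-1)^2|\Phi|^2\big]=\frac{n+rd}{n+rd-1}\leq2,\qquad\E|\Phi|^{-2}\leq\frac1n .
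$$
Also $\E(\sqrt\Gamma-\sqrt n)^2\leq\E(\Gamma-n)^2/n\leq2$. It follows that $\E(c\sqrt\Gamma-\sqrt n)^2\leq8$ and $\E|c-1|\leq\sqrt{2/n}$.

We now bound the expected seminorms of the three terms in \eqref{eq.expansion}. Since $u$ is independent of $(\Gamma,|g|)$, the first is at most $\sqrt{8m}\,\E N(\Lambda(u))\leq Cw$. Since $c\leq2n/\Gamma$ and $\E\Gamma^{-1}=1/n$, the second is at most $10w\sqrt m$. The third is at most $3wm\sqrt{2/n}\leq Cw\sqrt m$. Divide by $\sqrt n$ and use \eqref{eq.Lg}.\qed

\subsection{Proof of Lemmas \ref{lem.gauge} and \ref{lem.fock} on local approximations}

\begin{proof}[Proof of Lemma \ref{lem.gauge}]
We have $\V\subset\psi^\perp$ because $\Tr(\rho L_j)=0$. Write $z\in\V$ as $(A+iB)\psi$, with $A,B$ in the real span of the $L_j$. Then $\Lambda(z)=A\rho+\rho A+i[B,\rho]$. By D-invariance, $\Lambda(z)=\sum_jh_j(z)\partial_j\rho$ for a unique real linear map $h$. Taking the trace against $L_j$ gives $(Jh(z))_j=2\re\langle L_j\psi,z\rangle$. So $Jh(g)$ has covariance $2J$, which is the first claim.

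Put $y=\sum_jh_j(z)S_j-z$. Then $y\psi+\psi y^*=0$, and hence $(\one-\Pi)y\Pi=0$. Also $(\one-\Pi)y(\one-\Pi)=0$ by \eqref{eq.kernel}. Thus $y=\psi K_0$ with $K_0=\psi^{-1}y$, the inverse being taken on the support of $\psi$, and $\Pi(K_0+K_0^*)\Pi=0$. The matrix $K=K_0-(\one-\Pi)K_0^*$ is therefore anti-Hermitian. It is real linear in $z$ and satisfies $\psi K=y$. Consequently
$$
\sqrt{\rho_{\theta_0+h(z)/\sqrt n}}\ e^{-K/\sqrt n}=\psi+z/\sqrt n+o(n^{-1/2})=\psi_{z/\sqrt n}+o(n^{-1/2}),
$$
uniformly for bounded $z$. The left side is an amplitude of the state of the model, so the remark following \eqref{eq.Lg} finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.fock}]
Identify $\mathrm{Sym}^n(\C\psi\oplus\V)$ with $\bigoplus_{j\leq n}\mathrm{Sym}^j\V$, according to the number of factors lying in $\V$. The component of degree $j$ of $\psi_{z/\sqrt n}^{\otimes n}$ is
$$(1+|z|^2/n)^{-n/2}\binom nj^{1/2}n^{-j/2}z^{\otimes j}.$$
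If $z=z_n\to z_0$, it tends to the corresponding component of $|z_0\rangle$. All the vectors have norm one, so the convergence holds in norm. Uniformity follows by compactness.
\end{proof}

\subsection{Proof of Lemma \ref{lem.uncertainty} on Gaussian momentum}

Replacing $\Psi$ by $(\Psi(x)\oplus\Psi(-x))/\sqrt2$, we may assume that the law of $X$ is symmetric.

\medskip
{\it Positively homogeneous functions.} We first prove that
\begin{equation}\label{eq.sublinear}
\E N(X)\geq c_0\,\E N(G)
\end{equation}
when $N$ is the maximum of finitely many linear forms, not necessarily even.

Let $\omega$ be the square root of the density of $N(0,t\one)$. Let $(x,p)$ be a random point of $\R^{2k}$ with density
$$
(2\pi)^{-k}\Big\|\int\Psi(v)\,\omega(v-x)\,e^{-ip\cdot v}dv\Big\|^2,
$$
and put $y=2tp$. By Plancherel's theorem, $x$ has the law of $X+\sqrt tG$, with independent summands. Likewise $p$ is the sum of independent vectors of laws $N(0,\one/4)$ and $N(0,\one/(4t))$, so $y\sim N(0,(t+t^2)\one)$. Expanding the exponent shows that the law of $z=(x-iy)/(2\sqrt t)$ is $\sum_i|f_i|^2\gamma$ with $f_i$ entire. This is the Bargmann transform.

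We use \cite[Theorem 1]{BCE}: if $F_1,F_2$ are plurisubharmonic with polynomial growth, and $F_1(e^{is}z)=F_1(z)$ for all real $s$, then $\int F_1F_2\,d\gamma\geq\int F_1d\gamma\int F_2d\gamma$. Take the nonnegative convex function
$$
F_1(z)=\frac1{2\pi}\int_0^{2\pi}N\big(2\sqrt t\,\re(e^{is}z)\big)ds .
$$
The average of $|f_i(e^{is}z)|^2$ over $s$ is the sum of the squared moduli of the homogeneous parts of $f_i$. Applying the theorem with each of these as $F_2$ and summing, we obtain
$$
\sqrt{2t}\,\E N(G)\leq\frac1{2\pi}\int_0^{2\pi}\E N(x\cos s+y\sin s)\,ds\leq\frac2\pi\big(\E N(x)+\E N(y)\big).
$$
The second inequality uses subadditivity and the symmetry of the laws of $x$ and $y$. Since $\E N(x)\leq\E N(X)+\sqrt t\,\E N(G)$, it follows that
$$
\E N(X)\geq\sqrt t\,\Big(\frac\pi{\sqrt2}-1-\sqrt{1+t}\Big)\E N(G).
$$
For $t=0.16$ the coefficient exceeds $c_0$. As $\E N(G)\geq0$, this proves \eqref{eq.sublinear}.

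\medskip
{\it General functions.} We use a tensorisation argument of the kind employed by van Handel \cite{vH} for convex order. Write $\ell(x)=\max_i(s_i\cdot x-b_i)$. Let $\iota(G)$ be the first index attaining $\ell(c_0G)$, and let $(p_i)$ be its law. Choose nonnegative integers $M_i$ with sum $M$ and $M_i/M\to p_i$ as $M\to\infty$. Define
$$
N(x_1,\dots,x_M)=\max\sum_{j=1}^Ms_{i_j}\cdot x_j ,
$$
the maximum being over sequences in which each index $i$ occurs $M_i$ times. The wave function $\Psi^{\otimes M}$ satisfies the hypothesis of the lemma in dimension $kM$. So \eqref{eq.sublinear} applies to $M$ independent copies of $X$ and of $G$.

On the one hand, $N(x_1,\dots,x_M)\leq\sum_j\ell(x_j)+\sum_iM_ib_i$, so
$$
\frac1M\E N(X_1,\dots,X_M)\leq\E\ell(X)+\sum_ip_ib_i+o(1).
$$
On the other hand, the sequence $(\iota(G_j))_j$ becomes admissible after changing some number $D$ of its terms, with $\E D=o(M)$ by the law of large numbers. These changes alter $\sum_js_{\iota(G_j)}\cdot G_j$ by at most a constant times $(D\sum_j|G_j|^2)^{1/2}$, whose mean is $o(M)$. Therefore
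$$
\frac{c_0}M\E N(G_1,\dots,G_M)\geq\E\ell(c_0G)+\sum_ip_ib_i-o(1).
$$
Combining the two bounds with \eqref{eq.sublinear} and letting $M\to\infty$ proves the lemma.\qed

\end{document}
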